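# The Price of Few Propagations: Near-Optimal Rates and Error Floors for Streaming Vertical Federated Adversarial Learning with Strongly Concave Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vertical Federated Adversarial Learning (VFAL), every propagation spent on an adversarial example costs a round of communication. The CE-VFAL framework of Man et al. therefore fixes the number of rounds per sample. Its bound on the squared gradient norm after $K$ samples is $O(1/\sqrt K)$ plus an error floor. We study how far a guarantee of this kind can be improved.

Our setting is black-box training on fresh samples, with exact replies and a hard cap on the queries per sample. Losses are smooth and strongly concave in a $d$-dimensional Euclidean perturbation, with condition number $\kappa\ge4$ and bounded parameter gradients.

For fixed $d\ge2$ and any fixed number $M\ge2d+2$ of propagations per sample, the floor can be removed. The optimal rate, in the worst case over the number of model parameters, is then $K^{-2/(d+2)}$ up to logarithmic factors. For $d\ge3$, the rate $O(1/\sqrt K)$ without a floor requires $\Omega(\log K)$ propagations per sample.

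For small budgets the floor persists with unlimited data. Given $M$ propagations and $Z$ loss evaluations per sample, put $r=2M+Z$. If $r\ge2$ and $d\ge2r+2$, the optimal normalized floor at each fixed model size is $\exp(-\Theta(1+r/\sqrt\kappa))$. The lower bounds allow randomization, compression and unlimited local computation.

## 1 Introduction

Adversarial Training (AT) minimizes the loss at worst-case perturbations of the data [Madry *et al.*, 2017]. In **Vertical Federated Learning (VFL)**, the network is divided between the clients and a server, so each step of an attack requires communication. CE-VFAL [Man *et al.*] reduces this cost in three ways:

- It takes $N$ local steps in each of $M$ rounds, using the lazy propagation of [Zhang *et al.*, 2019].
- It compresses the embeddings.
- It uses Zeroth-Order Optimization (ZOO) to return loss differences in place of gradients.

For strongly concave attacks, Corollary 1 of [Man *et al.*] bounds the squared gradient norm by $O(1/\sqrt K)+O(N/M)$. The first term is the usual rate of stochastic gradient descent (SGD). The second is an *error floor*, which more data does not reduce. Earlier analyses of AT have the same form [Sinha *et al.*, 2018; Wang *et al.*, 2019; Seidman *et al.*, 2020]. We ask how small the floor can be, and which rate survives when it is removed.

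**Observation.** Lower bounds for solving one strongly concave problem [Nemirovski and Yudin, 1983; Drori and Taylor, 2022; Dereziński *et al.*, 2026] do not settle these questions. Training needs only the *mean* robust gradient, and a protocol can estimate a mean by reweighting rare lucky queries. Lower bounds for stochastic minimax optimization [Zhang *et al.*, 2026] concern one maximizer shared by all samples. Multilevel estimators of a maximizer [Blanchet and Glynn, 2015; Asi *et al.*, 2021] have small expected cost, but their worst-case cost grows as the bias decreases. To our knowledge, neither the optimal rate nor the order of the optimal floor under a hard cap has appeared in the literature.

**Contributions.** Under the assumptions of Section 3, we prove the following.

1. For every fixed $M$, the worst-case error over all model sizes is $\Omega\big((K\log^{M-1}K)^{-2/(d+2)}\big)$. For $d\ge3$, error $O(1/\sqrt K)$ requires $M=\Omega(\log K)$.
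2. For fixed $d\ge2$, a protocol with $2d+2$ propagations per sample matches this bound up to logarithms. Its budget depends on neither the accuracy nor $\kappa$.
3. For $r=2M+Z\ge2$ and $d\ge2r+2$, the optimal floor at each fixed model size is $L^2\epsilon^2\exp(-\Theta(1+r/\sqrt\kappa))$. Here $L$ is the smoothness constant and $\epsilon$ is the attack radius.

## 2 Preliminaries

**Vertical Federated Learning.** The clients map their perturbed features to embeddings. The server holds the label and evaluates the loss. Let $\Theta\in\mathbb R^p$ collect all model parameters, and let $\eta\in\mathbb R^d$ collect all perturbations. A sample determines a loss function $\mathcal A(\Theta,\eta)$. An *instance* is a probability law for this function.

**Adversarial Training.** Let $\mathcal X$ be the Euclidean ball of radius $\epsilon$ about the origin. The robust loss is
$$\mathcal R(\Theta)=\mathbb E\max_{\eta\in\mathcal X}\mathcal A(\Theta,\eta).$$

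**Definition 1.** ***Budgeted Protocol.*** *A propagation returns the value and full gradient of one sample's loss at a chosen point $(\Theta,\eta)$. A loss query returns only the value. A $(K,M,Z)$-protocol receives $K$ independent samples, makes at most $M$ propagations and $Z$ loss queries on each, and outputs $\hat\Theta$. Queries may be randomized, adaptive and interleaved across samples. Replies are exact, and computation and memory are unlimited.*

The server's loss is thus a black box. In our hard instances the features are zero, the client models are identity maps, all parameters are on the server, and the label selects the loss. Local steps then reveal nothing, so the lower bounds hold for every $N$. Compressing an embedding only moves the query point. A ZOO round with $q$ probes makes $q+1$ loss queries, and the server's gradient update counts as one propagation.

## 3 Methodology

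Sections 3.1 and 3.2 construct the instance for the rate lower bound. Sections 3.3 and 3.4 treat the floor, and Section 3.5 gives the protocol that removes it. Auxiliary notation is local to each construction.

**Assumptions.** Fix positive constants $L,z,\epsilon,Q,\Delta$ with $\kappa=L/z\ge4$, $Q\ge L\epsilon$ and $\Delta\ge L\epsilon^2$. We use the following versions of the assumptions in [Man *et al.*]. The first three hold for every sample.

- (A1) $\nabla\mathcal A$ is $L$-Lipschitz on $\mathbb R^{p+d}$.
- (A2) $\mathcal A(\Theta,\cdot)$ is $z$-strongly concave on $\mathbb R^d$.
- (A3) $\|\nabla_\Theta\mathcal A(\Theta,0)\|\le Q$ for all $\Theta$, and $\|\nabla_\eta\mathcal A(0,0)\|\le Q$.
- (A4) $\mathcal R(0)-\inf\mathcal R\le\Delta$.

Write $\eta^*$ for a sample's maximizer over $\mathcal X$. Then $\nabla\mathcal R=\mathbb E\nabla_\Theta\mathcal A(\Theta,\eta^*)$, and this gradient is Lipschitz with constant $L_{\mathcal R}=L(1+\kappa)$ [Sinha *et al.*, 2018].

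### 3.1 Hiding the Adversarial Example

We displace the optimum at many scales. Nested localization is a classical device [Nemirovski and Yudin, 1983], and [Dorn *et al.*, 2026] use nested perturbations for value queries. Here we need the precise exponent of a very small success probability.

Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on the ball of radius $1/2$ and has compact support in the open unit ball. Its first two derivatives can be bounded independently of $d$. Let $\alpha\le1/4$ be a small positive absolute constant.

Draw $\xi_1,\dots,\xi_J$ independently and uniformly from the unit ball, and set
$$\rho_j=4^{-j}\epsilon,\qquad o_0=0,\qquad o_j=o_{j-1}+\alpha\rho_{j-1}\xi_j.$$
Let $B_j$ be the open ball with center $o_j$ and radius $\rho_j$. With $q_j(\eta)=\frac12\|\eta-o_j\|^2$, define
$$u(\eta)=q_0(\eta)+\sum_{j=1}^J\chi\Big(\frac{\eta-o_{j-1}}{\rho_{j-1}}\Big)\big(q_j(\eta)-q_{j-1}(\eta)\big).\tag{1}$$

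**Lemma 1.** ***Bound on the Hitting Probability.*** *We have $\|\nabla^2u-I\|\le1/4$ everywhere, and $u=q_J$ on $B_J$. A procedure that makes $M$ adaptive value-and-gradient queries to $u$ queries a point of $B_J$ with probability at most*
$$P=\binom{J+M}{M-1}(4/\alpha)^{dM}\,4^{-d(J+1)}.$$

*Proof.* The ball $B_j$ lies in the concentric ball of half the radius inside $B_{j-1}$. Hence (1) telescopes on $B_J$.

The function $q_j-q_{j-1}$ is affine. Its gradient has norm at most $\alpha\rho_{j-1}$, and its magnitude on $B_{j-1}$ is at most $2\alpha\rho_{j-1}^2$. The Hessian of the $j$-th summand is therefore $O(\alpha)$, and it vanishes outside $B_{j-1}\setminus B_j$. These sets are disjoint, so a small $\alpha$ gives the Hessian bound.

Fix the procedure's randomness. The *depth* of a query is the least $j$ for which it lies outside $B_j$, or $J+1$ if it lies in $B_J$. Let $D_t$ be the largest depth among the first $t$ queries, with $D_0=0$.

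For $i\le J$, the event $D_t=i$ and the transcript on that event are determined by $\xi_1,\dots,\xi_i$. Condition on these variables and this event. The vector $\xi_{i+1}$ is still uniform, so each $o_j$ with $j>i$ has density at most the reciprocal of the volume of a ball of radius $\alpha\rho_i$.

An increase of the depth by at least $l\ge2$ requires the next query to lie in $B_{i+l-1}$. This has conditional probability at most
$$\Big(\frac{\rho_{i+l-1}}{\alpha\rho_i}\Big)^d=(4/\alpha)^d\,4^{-dl}.$$
The last expression is also a valid bound for $l\le1$, where it is at least one.

If some query lies in $B_J$, the $M$ increments of $D_t$ sum to $J+1$. There are $\binom{J+M}{M-1}$ such sequences of increments. Each has probability at most $(4/\alpha)^{dM}4^{-d(J+1)}$. ∎

### 3.2 Hiding the Descent Direction

We next split a chain function into a visible part $U$ and a uniformly bounded part $V$. Only $V$ reveals the next direction of descent. The chain and its smooth gate adapt ideas of [Carmon *et al.*, 2020; Arjevani *et al.*, 2023].

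Let $x=(x_1,\dots,x_T)$ consist of $T$ blocks in $\mathbb R^n$. Choose secret indices $k_1,\dots,k_T\in\{1,\dots,n\}$, and put
$$y_i=x_{i,k_i}-\Big(1+\sum_{k\ne k_i}x_{i,k}^2\Big)^{1/2}.$$
If $y_i>0$, then $x_{i,k_i}$ is the unique largest coordinate of $x_i$. Thus, for a given block, **at most one choice of $k_i$ makes $y_i$ positive**.

Fix three smooth functions on $\mathbb R$:

- $w$ is nonnegative and compactly supported. It is nondecreasing on $(-\infty,\frac12]$, vanishes on $[1,\infty)$, and has $w'\ge1$ on $[-3,\frac12]$.
- $b$ is nondecreasing, vanishes on $(-\infty,0]$, and is constant on $[3,\infty)$. It has $b'\ge1+\max|w'|$ on $[\frac12,2]$.
- $\phi$ is nonincreasing, equals $1$ on $(-\infty,0]$, and equals $0$ on $[1,\infty)$.

Define the gates $g_i=\phi\big(\sum_{l<i}\phi(y_l-1)\big)$, and set
$$U=\sum_{i=1}^T\Big(\tfrac12\sqrt{1+\|x_i\|^2}-b(y_i)\Big),\qquad V=-\sum_{i=1}^Tg_i\,w(y_i),\qquad F=U+V.$$

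**Lemma 2.** ***Properties of the Chain.*** *There is an absolute constant $C_0$ such that:*

1. *$|V|$, $\|\nabla V\|$, $\|\nabla^2V\|$ and $\|\nabla^2U\|$ are at most $C_0$. Also $\|\nabla U\|\le C_0\sqrt T$ and $F(0)-\inf F\le C_0T$.*
2. *Suppose $y_i\le0$ for all $i>\nu$. Then the terms $b(y_i)$ with $i>\nu$, and the terms of $V$ with $i>\nu+1$, vanish at $x$ together with their gradients.*
3. *If $y_T<2$, then $\|\nabla F(x)\|\ge1/3$.*

*Proof.* We have $\|\nabla y_i\|\le\sqrt2$ and $\|\nabla^2y_i\|\le1$. The bounds on the derivatives of $U$ follow block by block.

If $y_l\le1$, every gate $g_i$ with $i>l$ vanishes with all its derivatives. If $y_l>1$, the same holds for $w(y_l)$. Hence only the first index $i$ with $y_i\le1$ contributes to $V$ and its derivatives. Together with the definition of $b$, this proves part 2.

For that index, put $\Sigma=\sum_{l<i}\phi(y_l-1)$. We may assume $\Sigma<1$, since otherwise the gate and its derivatives vanish. Nonnegativity of $\phi$ gives $(\phi')^2\le2\|\phi''\|_\infty\phi$, so $\|\nabla\Sigma\|^2=O(\Sigma)=O(1)$. The Hessian of $\Sigma$ is block diagonal with bounded blocks. This proves the bounds on $V$. The bound on $F(0)-\inf F$ follows because $b$ and $V$ are bounded.

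For part 3, take the first $i$ with $y_i<2$, so that $g_i=1$. Let $\Lambda$ be the partial derivative of $\sum_lb(y_l)-V$ with respect to $y_i$. The gates are nondecreasing in $y_i$ and $w\ge0$. Therefore
$$\Lambda\ge b'(y_i)+w'(y_i)\ge0,$$
and $\Lambda\ge1$ if $y_i\ge-3$.

Write $x_i=(a,x')$, where $a$ is the secret coordinate, and put $\varrho=\sqrt{1+\|x_i\|^2}$. Then
$$\partial_aF=\frac a{2\varrho}-\Lambda,\qquad \nabla_{x'}F=\Big(\frac1{2\varrho}+\frac{\Lambda}{\sqrt{1+\|x'\|^2}}\Big)x'.$$
If $y_i\ge-3$, then $\partial_aF\le-1/2$. Otherwise $\|x'\|-a>2$, and there are two cases.

- If $a\ge0$, then $\|\nabla F\|^2\ge\|x'\|^2/(4+8\|x'\|^2)\ge1/9$.
- If $a<0$, then $\|x_i\|^2>2$ and $\|\nabla F\|^2\ge\|x_i\|^2/(4\varrho^2)\ge1/6$. ∎

### 3.3 Indistinguishable Losses

A floor that survives unlimited data calls for two instances whose transcripts have exactly the same law. We use moment matching, in the spirit of [Lepski *et al.*, 1999]. Randomly rotated spectra are standard in matrix-vector lower bounds [Dereziński *et al.*, 2026]. Exact equality comes from matching the moments of an eigenvalue that is *omitted* from the spectrum.

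**Lemma 3.** ***Two Laws for the Hessian.*** *Let $r\ge1$, $d\ge2r+2$ and $0<c\le1$. There are laws $\mathbb P_+$ and $\mathbb P_-$ on symmetric $d\times d$ matrices with $cI\preceq H\preceq3I$ such that:*

1. *For every symmetric $S$ of rank at most $r$, $\operatorname{tr}(SH)$ has the same distribution under both laws.*
2. *$\Gamma:=\mathbb E_+[c(H^{-1})_{11}]-\mathbb E_-[c(H^{-1})_{11}]\ge\frac1{22}e^{-4.4r\sqrt c}$.*

*Proof.* **Construction.** Put $s=r\sqrt c$, and take the nodes
$$a_0=0,\qquad a_j=c+\sin^2\frac{\pi(j-1)}{2r}\quad(1\le j\le r+1).$$
Let $\ell_j$ be the Lagrange basis polynomials for $a_1,\dots,a_{r+1}$. Set $\lambda_0=1$ and $\lambda_j=-\ell_j(0)$. Then
$$\sum_{j=0}^{r+1}\lambda_jf(a_j)=0\quad\text{for every polynomial }f\text{ of degree at most }r.\tag{2}$$
In particular, the positive and negative weights have the same total magnitude $W$.

The numbers $\ell_j(0)$ alternate in sign. So do the values $\pm1$ of the Chebyshev polynomial $T_r(1+2c-2a)$ at $a_1,\dots,a_{r+1}$. Hence
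$$2W=1+T_r(1+2c)=1+\cosh(2r\operatorname{arsinh}\sqrt c),\qquad\text{so }W\le e^{2s}.$$

Let $A_j$ be the diagonal matrix of size $2r+2$ that lists each $a_i$ with $i\ne j$ twice. Under $\mathbb P_\pm$, draw $j$ with probability $\max(\pm\lambda_j,0)/W$. Draw a Haar orthogonal matrix $O$, and pad $X=OA_jO^\top$ with zeros to size $d$. Finally set
$$x_i=\frac c{a_i+c},\qquad t=\frac{r+2}{\sum_ix_i}\ge1,\qquad D=\operatorname{diag}(t^{-1/2},1,\dots,1),\qquad H=DXD+cI.$$
Since $0\preceq X\preceq2I$, we have $cI\preceq H\preceq3I$.

**Part 1.** We use the following facts about zonal polynomials $C_\mu$, indexed by partitions $\mu$ [Muirhead, 1982, Section 7.2; Macdonald, 1995, Sections VI.10 and VII.2]. For symmetric $S$ and $A$ of the same size,
$$\mathbb E_O\big(\operatorname{tr}SOAO^\top\big)^l=\sum_{|\mu|=l}\frac{C_\mu(S)C_\mu(A)}{C_\mu(I)},\tag{3}$$
where the number of parts of $\mu$ is at most that size. Moreover, $C_\mu(S)=0$ when $\mu$ has more than $\operatorname{rank}S$ parts. The Cauchy identity states that
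$$\prod_{k=1}^r\det(I-v_kA)^{-1/2}=\sum_{\mu\text{ with at most }r\text{ parts}}c_\mu\, C_\mu(v_1,\dots,v_r)\,C_\mu(A).\tag{4}$$
Here $c_\mu>0$, and the polynomials $C_\mu(v_1,\dots,v_r)$ are linearly independent.

For $A=A_j$, the left side of (4) equals
$$\frac{\prod_k(1-v_ka_j)}{\prod_{k,i}(1-v_ka_i)}.$$
The denominator does not depend on $j$, and the numerator has degree at most $r$ in $a_j$. By (2), $\sum_j\lambda_jC_\mu(A_j)=0$ whenever $\mu$ has at most $r$ parts.

By (3), all moments of $\operatorname{tr}(SX)$ agree under the two laws when $\operatorname{rank}S\le r$. These variables are bounded, so their distributions agree. Restricting $S$ to a principal block or replacing it by $DSD$ does not raise its rank. This proves part 1.

**Part 2.** Put $y=c\,((X+cI)^{-1})_{11}$. The Sherman–Morrison formula gives
$$c(H^{-1})_{11}=g(y),\qquad g(y)=\frac{ty}{1+(t-1)y}.$$
Given $j$, we have $y=\sum_{i\ne j}\omega_ix_i$ with $\omega$ uniform on the simplex. Indeed, the $\omega_i$ are sums of pairs of squared coordinates of a uniform unit vector. Let $\bar y$ be the corresponding random average of all $r+2$ numbers $x_i$.

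Choose $G$ with $G^{(r)}=g$. The Hermite–Genocchi formula for divided differences [de Boor, 2005] gives
$$\mathbb E[g(y)\mid j]=r!\,G[x_i:i\ne j],\qquad \mathbb Eg'(\bar y)=(r+1)!\,G[x_0,\dots,x_{r+1}].$$
The recurrence for divided differences therefore yields
$$\mathbb E[g(y)\mid j]=\text{const}-x_j\,\frac{\mathbb Eg'(\bar y)}{r+1}.$$
The function $g'$ is convex and $\mathbb E\bar y=1/t$. Thus $\mathbb Eg'(\bar y)\ge g'(1/t)\ge t/4$. After exchanging the names of the two laws if necessary,
$$\Gamma\ge\frac{|\sum_j\lambda_jx_j|}{4W\sum_ix_i}.\tag{5}$$

Let $f$ be the polynomial of degree at most $r$ that interpolates $c/(a+c)$ at $a_1,\dots,a_{r+1}$. Comparing zeros and the value at $a=-c$ shows that
$$c-(a+c)f(a)=c\prod_{j\ge1}\frac{a_j-a}{a_j+c}.$$
Hence $\sum_j\lambda_jx_j=1-f(0)=\prod_{j\ge1}(1+c/a_j)^{-1}$. Also
$$\sum_{j\ge1}\frac c{a_j}\le\sum_{i=0}^r\frac c{c+(i/r)^2}\le1+\frac{\pi s}2.$$
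The numerator of (5) is thus at least $e^{-1-\pi s/2}$, and $\sum_ix_i\le2+\pi s/2\le2e^{\pi s/4}$. Therefore $\Gamma\ge e^{-(2+3\pi/4)s}/(8e)$, which proves part 2. ∎

**Lemma 4.** ***Adaptive Queries.*** *Suppose a procedure adaptively makes at most $M$ queries $\eta\mapsto H\eta$ and at most $Z$ queries $\eta\mapsto\eta^\top H\eta$, where $2M+Z\le r$. Its transcript has the same law under $\mathbb P_+$ and $\mathbb P_-$.*

*Proof.* For a fixed list of queries, every linear combination of the replies is $\operatorname{tr}(SH)$ with $\operatorname{rank}S\le2M+Z$. By Lemma 3 and the Cramér–Wold theorem, the joint laws of the replies agree.

Fix the procedure's randomness. We prove the following by induction on $t$. On the event that the first $t$ queries have prescribed types, their transcript and the replies to any fixed list within the remaining budget have the same joint law under $\mathbb P_\pm$. We have just proved the case $t=0$.

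For the inductive step, round the next query point to the grid $k^{-1}\mathbb Z^d$. The rounded point and its type take countably many values, each on an event determined by the transcript. Apply the induction hypothesis on each event and sum. This proves the claim with the reply to the rounded query in place of the true reply.

Now let $k\to\infty$. The earlier transcript is unchanged, and the new reply converges for every $H$. The limiting laws therefore agree. ∎

### 3.4 ZOO with Unlimited Data

For estimating a mean from unlimited data, two loss values can replace a gradient in any dimension. This is a constructive form of the Cramér–Wold principle.

**Lemma 5.** ***Bound on the Bias.*** *Let $r=2M+Z\ge2$, and fix $p$, $\Theta$ and $\delta>0$. There is a bounded estimator that uses at most $M$ propagations and $Z$ loss queries. For every sample, its mean is within $B+\delta$ of $\nabla_\Theta\mathcal A(\Theta,\eta^*)$, where*
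$$B=L\epsilon\,2^{19/16-r/(8\sqrt\kappa)}.$$

*Proof.* First suppose that $m=\lfloor r/2\rfloor$ gradients are available. After $k$ steps from $\eta_0$, accelerated projected gradient ascent has optimality gap at most $2L\|\eta_0-\eta^*\|^2/(k+1)^2$ [Beck and Teboulle, 2009]. By strong concavity, $\lfloor4\sqrt\kappa\rfloor$ steps halve the distance to $\eta^*$.

Start at $0$, spend $m-1$ gradients on restarted runs of this length, and return $\nabla_\Theta\mathcal A$ at the end of the last completed run. The number of halvings is at least
$$\frac{r-3}{8\sqrt\kappa}-1\ge\frac r{8\sqrt\kappa}-\frac{19}{16},$$
so the error is at most $B$.

Next, round each coordinate of each query point $\eta$ randomly and without bias to one of its two neighbors on a fine grid. The updates and gradients are Lipschitz, so the output changes by at most $\delta/2$ when the grid is fine enough.

By (A1) and (A3), all points and replies lie in a bounded set that does not depend on the sample. The rounding probabilities are continuous functions of the earlier replies. The mean output is therefore a finite sum
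$$\sum_{(v_1,\dots,v_m)}W_v\big(\nabla\mathcal A(\Theta,v_1),\dots,\nabla\mathcal A(\Theta,v_m)\big)$$
over sequences of grid points, with known continuous functions $W_v$.

By the Stone–Weierstrass theorem, each $W_v$ can be uniformly approximated on the relevant bounded set by a trigonometric polynomial. Each resulting term is a fixed vector times the sine or cosine of $\sum_t\langle\zeta_t,\nabla\mathcal A(\Theta,v_t)\rangle$, for fixed vectors $\zeta_t$.

Such a term needs one directional derivative at each of $m=M+\lfloor Z/2\rfloor$ points. A propagation supplies one exactly. By (A1), two loss queries supply one to any uniform accuracy. Make the total approximation error at most $\delta/2$, evaluate one uniformly random term, and multiply it by the number of terms. ∎

### 3.5 Algorithm

With $2d+2$ propagations, the bias can be made arbitrarily small. We combine simplicial approximation of fixed points [Scarf, 1967] with multilevel sampling [Giles, 2008; Blanchet and Glynn, 2015].

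Fix $\Theta$ and a sample. Put $G(\eta)=\nabla_\Theta\mathcal A(\Theta,\eta)$ and
$$\Psi(\eta)=\eta-\Pi_{\mathcal X}\big(\eta+\nabla_\eta\mathcal A(\Theta,\eta)/L\big).$$
The projected ascent step is a $(1-1/\kappa)$-contraction with fixed point $\eta^*$. Hence $\Psi$ is $2$-Lipschitz and $\|\Psi(\eta)\|\ge\|\eta-\eta^*\|/\kappa$.

For $0\le l\le J$, divide $[-2\epsilon,2\epsilon]^d$ into $2^{ld}$ equal cubes. Divide each cube into $d!$ simplices according to the order of its local coordinates. This is the Kuhn triangulation $\mathcal T_l$, whose simplices have diameter $h_l=4\epsilon\sqrt d\,2^{-l}$. Fix a vertex $x_\sigma$ of each simplex $\sigma$.

Let $\zeta$ be uniform in the ball of radius $2^{-J-1}\epsilon$. On each $\sigma$, interpolate $\Psi$ affinely from the vertices. If the image of $\sigma$ contains $\zeta$, let $\operatorname{ind}(\sigma)$ be the sign of the determinant of this affine map. Otherwise let $\operatorname{ind}(\sigma)=0$. Computing one index takes $d+1$ propagations.

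Let $\mathcal P_l$ consist of the pairs $(\sigma,\tau)\in\mathcal T_l\times\mathcal T_{l-1}$ with $\|x_\sigma-x_\tau\|\le9\kappa h_l$. Define
$$Y=\sum_{\sigma\in\mathcal T_0}\operatorname{ind}(\sigma)G(x_\sigma)+\sum_{l=1}^J\sum_{(\sigma,\tau)\in\mathcal P_l}\operatorname{ind}(\sigma)\operatorname{ind}(\tau)\big(G(x_\sigma)-G(x_\tau)\big).\tag{6}$$
Call the first sum level $0$. Let $n_l$ be the number of terms at level $l$, and put $S_J=\sum_{l=0}^J2^{l(d-2)/2}$.

> **Algorithm 1: Robust gradient from at most $2d+2$ propagations**
>
> **Input:** parameters $\Theta$, a fresh sample, and a depth $J$.
> 1. Draw $\zeta$, and draw a level $l$ with probability $\pi_l=2^{l(d-2)/2}/S_J$.
> 2. Choose a uniformly random term of level $l$ in (6).
> 3. Propagate at the vertices of its one or two simplices.
> 4. Return the term multiplied by $n_l/\pi_l$.

**Lemma 6.** ***Bound on the Estimation Error.*** *Algorithm 1 estimates $\nabla\mathcal R(\Theta)$ with bias $O(2^{-J})$ and second moment $O(S_J^2)$. The constants depend only on $d,L,z,\epsilon,Q$.*

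*Proof.* At each level, the interpolant of $\Psi$ is the identity minus a continuous map into $\mathcal X$. Its linear homotopy to the identity has norm at least $\epsilon$ on the boundary of the cube. Its Brouwer degree at $\zeta$ is therefore one. Almost surely, $\zeta$ avoids the images of all lower-dimensional faces and of all simplices on which the interpolant is singular. Thus
$$\sum_{\sigma\in\mathcal T_l}\operatorname{ind}(\sigma)=1.\tag{7}$$

If $\operatorname{ind}(\sigma)\ne0$, then $\zeta$ is a convex combination of the values of $\Psi$ at the vertices of $\sigma$. Every $x\in\sigma$ then satisfies $\|\Psi(x)\|\le\|\zeta\|+2h_l\le3h_l$. So $\sigma$ lies within distance $3\kappa h_l$ of $\eta^*$. By comparing volumes, only $O(1)$ simplices per level have nonzero index. Any two such simplices at levels $l$ and $l-1$ form a pair in $\mathcal P_l$.

Put $Y_l=\sum_{\sigma\in\mathcal T_l}\operatorname{ind}(\sigma)G(x_\sigma)$. By (7), level $l\ge1$ of (6) equals $Y_l-Y_{l-1}$. Hence $Y=Y_J$, and (7) also gives
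$$\|Y-G(\eta^*)\|=\Big\|\sum_{\sigma\in\mathcal T_J}\operatorname{ind}(\sigma)\big(G(x_\sigma)-G(\eta^*)\big)\Big\|=O(2^{-J}).$$
Given the sample and $\zeta$, the algorithm has mean $Y$. This proves the bias bound.

Level $l$ has $n_l=O(2^{ld})$ terms. Only $O(1)$ of them are nonzero, and each has norm $O(2^{-l})$; at level $0$ this uses (A3). The second moment is therefore $O\big(\sum_l2^{l(d-2)}/\pi_l\big)=O(S_J^2)$. ∎

## 4 Convergence Analysis

Define the minimax error
$$\mathcal E_p(K,M,Z)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla\mathcal R(\hat\Theta)\|^2,$$
where instances have $p$ parameters and satisfy (A1)–(A4). The error over all model sizes and the floor are
$$\mathcal E(K,M)=\sup_p\mathcal E_p(K,M,0),\qquad \Phi_p(M,Z)=\inf_K\mathcal E_p(K,M,Z).$$
A lower bound on $\mathcal E(K,M+Z)$ also applies to protocols with $M$ propagations and $Z$ loss queries.

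**Theorem 1.** *There are absolute constants $c_1>0$ and $C_1>1$ with the following property. If the positive integers $d,K,M,J$ satisfy*
$$K\,C_1^{dM}\binom{J+M}{M-1}\le4^{(d+2)J},\tag{8}$$
*then $\mathcal E(K,M)\ge c_1L^2\epsilon^2\,16^{-J}$.*

**Theorem 2.** *Let $M\ge2d+2$. Then $\mathcal E(K,M)=O(K^{-2/(d+2)})$ for $d\ge3$, and $\mathcal E(K,M)=O(K^{-1/2}\log K)$ for $d=2$. The constants depend only on $d,L,z,\epsilon,Q,\Delta$.*

**Corollary 1.** *Fix $d$ and the constants in (A1)–(A4), and let $K\to\infty$.*

1. *For every fixed $M\ge1$, $\mathcal E(K,M)=\Omega\big((K\log^{M-1}K)^{-2/(d+2)}\big)$. If also $d\ge2$ and $M\ge2d+2$, then $\mathcal E(K,M)=\tilde\Theta(K^{-2/(d+2)})$.*
2. *For $d\ge3$, the bound $\mathcal E(K,M)=O(1/\sqrt K)$ requires $M=\Omega(\log K)$. A budget $M=O(\sqrt\kappa\log K)$ suffices.*

**Theorem 3.** *Let $r=2M+Z\ge2$, $d\ge2r+2$ and $p\ge1$. Then*
$$10^{-5}\,e^{-18r/\sqrt\kappa}\ \le\ \frac{\Phi_p(M,Z)}{L^2\epsilon^2}\ \le\ 21\,e^{-r/(6\sqrt\kappa)}.$$
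*The upper bound holds for every $d$.*

**Remark 1.** Clean training uses $\eta=0$ and has floor at most $L^2\epsilon^2$, by (10) below. When $2\le r\le\sqrt\kappa$ and $d\ge2r+2$, no protocol improves on this worst-case guarantee by more than a constant factor.

**Remark 2.** If the total embedding width is $m<d$, the lower bounds hold with $m$ in place of $d$. The clients transmit $m$ coordinates and apply the local regularizer $-\frac z2\|\cdot\|^2$ to the others.

**Proof of Theorem 1.** Put $h=\rho_J=4^{-J}\epsilon$, $T=16^J$ and $n=4T(KM+1)$. The model has $p=Tn$ parameters. Draw the secrets $k_1,\dots,k_T$ independently and uniformly; they are common to all samples. Each sample has its own independent function $u$ from (1), and its loss is
$$\mathcal A(\Theta,\eta)=\frac L2\Big[-u(\eta)+\beta h^2\Big(U(\Theta/h)+\chi\Big(\frac{\eta-o_J}h\Big)V(\Theta/h)\Big)\Big].\tag{9}$$

*Assumptions.* By Lemma 2, there is an absolute constant $0<\beta\le1/C_0$ for which the second summand in the brackets has Hessian norm at most $1/4$. By Lemma 1, $\mathcal A$ is then $L$-smooth and $L/4$-strongly concave in $\eta$. Since $\kappa\ge4$, (A1) and (A2) hold.

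The $\eta$-gradient vanishes at $o_J\in\mathcal X$. Thus $\eta^*=o_J$, and every sample has the same robust loss
$$\mathcal R(\Theta)=\tfrac12L\beta h^2F(\Theta/h).$$
As $h^2T=\epsilon^2$, Lemma 2 gives (A4) and $\|\nabla_\Theta\mathcal A\|\le L\epsilon$. Also $\|\nabla_\eta\mathcal A(0,0)\|\le L\|o_J\|\le L\epsilon$, so (A3) holds.

*An ideal run.* Call a query a *hit* if its $\eta$ lies in that sample's ball $B_J$. Let $\nu$ be the number of earlier hits over all samples. In the ideal run, we answer each query after deleting from (9) the terms $b(y_i)$ with $i>\nu$ and the terms of $V$ with $i>\nu+1$.

The function $V$ affects only the replies to hits. Consequently, as long as $\nu<i$, the ideal run does not depend on $k_i$.

Call a query or the output a *guess* if it has $y_i>0$ for some $i>\nu$. For each block, at most one of the $n$ secrets makes $y_i$ positive. A guess therefore occurs in the ideal run with probability at most $T(KM+1)/n=1/4$. If there is no guess, the real and ideal runs coincide, by part 2 of Lemma 2.

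*Few hits.* Fix one sample, and condition on the secrets, the other samples and the protocol's randomness. Until this sample's first hit, the ideal run can be simulated with value-and-gradient queries to its function $u$. By Lemma 1, the sample is hit with probability at most $P$.

The expected total number of hits is thus at most $KMP$. With $C_1=8/\alpha$, condition (8) gives
$$KMP/T\le M\,2^{-dM}4^{-d}\le1/4.$$
By Markov's inequality, there are $T$ or more hits with probability at most $1/4$.

With probability at least $1/2$, there is therefore no guess and there are fewer than $T$ hits. On this event the real output has $y_T\le0$. Part 3 of Lemma 2 then gives $\|\nabla\mathcal R(\hat\Theta)\|\ge L\beta h/6$. Some fixed choice of the secrets attains at least the average error, which proves the theorem with $c_1=\beta^2/72$. ∎

**Proof of Theorem 2.** Run SGD from $0$ with step size $\gamma$, using an estimator with bias at most $B$ and second moment at most $v^2$. Smoothness gives
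$$\mathbb E\mathcal R(\Theta_{k+1})\le\mathbb E\mathcal R(\Theta_k)-\frac\gamma2\mathbb E\|\nabla\mathcal R(\Theta_k)\|^2+\frac\gamma2B^2+\frac{L_{\mathcal R}\gamma^2v^2}2.$$
Sum over $K$ steps, take $\gamma=1/(v\sqrt K)$, and output a uniformly random one of $\Theta_0,\dots,\Theta_{K-1}$. Then
$$\mathbb E\|\nabla\mathcal R(\hat\Theta)\|^2\le B^2+(2\Delta+L_{\mathcal R})\,v/\sqrt K.\tag{10}$$

With Algorithm 1, Lemma 6 makes this $O(4^{-J}+S_J/\sqrt K)$. Choose $2^J\asymp K^{1/(d+2)}$. The result follows because $S_J=O(2^{J(d-2)/2})$ for $d\ge3$ and $S_J=J+1$ for $d=2$. ∎

**Proof of Corollary 1.** For fixed $M$, take the least $J$ that satisfies (8). Then $J=O(\log K)$. Since (8) fails for $J-1$, we have $4^{(d+2)J}=O(K\log^{M-1}K)$. Theorems 1 and 2 give part 1.

For part 2, take the least $J$ with $K(2C_1)^{dM}\le2^{(2d+3)J}$. This implies (8), because $\binom{J+M}{M-1}\le2^{J+M}$. For $d\ge3$, Theorem 1 yields
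$$\frac{\mathcal E(K,M)}{L^2\epsilon^2}\ge\frac{c_1}{16}\big(K(2C_1)^{dM}\big)^{-4/(2d+3)}\ge\frac{c_1}{16}(2C_1)^{-2M}K^{-4/9}.$$
This is $O(K^{-1/2})$ only if $M=\Omega(\log K)$.

Sufficiency is standard. The accelerated attack in the proof of Lemma 5 reaches bias $O(K^{-1/4})$ with $O(\sqrt\kappa\log K)$ propagations. Its output is bounded by $Q+L\epsilon$, so (10) applies. ∎

**Proof of Theorem 3.** *Lower bound.* Apply Lemma 3 with $c=4/\kappa$. Let $\gamma\in[0,1]$ be the midpoint of the two means of $c(H^{-1})_{11}$. Let $\psi$ be the first parameter, leave the others unused, and set
$$\mathcal A(\psi,\eta)=\frac L4\Big(\psi\eta_1-\frac12\eta^\top H\eta-\gamma\epsilon\psi\Big),\qquad H\sim\mathbb P_\pm.$$
Assumptions (A1)–(A3) follow from $cI\preceq H\preceq3I$. We have $\mathcal R_\pm(0)=0$. Taking $\eta=\epsilon\operatorname{sign}(\psi)e_1$ shows that $\mathcal R_\pm\ge-3L\epsilon^2/8$, so (A4) holds.

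At $\psi_0=c\epsilon$, the unconstrained maximizer $\psi_0H^{-1}e_1$ lies in $\mathcal X$. Hence
$$\mathcal R_\pm'(\psi_0)=\pm L\epsilon\Gamma/8.$$
Both robust losses are convex, because $\mathcal A$ is affine in $\psi$. Thus $\mathcal R_+'\ge L\epsilon\Gamma/8$ to the right of $\psi_0$, and $\mathcal R_-'\le-L\epsilon\Gamma/8$ to its left. At every $\psi$,
$$\mathcal R_+'(\psi)^2+\mathcal R_-'(\psi)^2\ge L^2\epsilon^2\Gamma^2/64.$$

Change the law of the samples from $\mathbb P_+$ to $\mathbb P_-$ one sample at a time. Conditional on the other samples, Lemma 4 shows that each change preserves the law of the output. The output therefore has the same law in both instances. In one of them, the error is at least
$$L^2\epsilon^2\Gamma^2/128\ge10^{-5}L^2\epsilon^2e^{-18r/\sqrt\kappa}.$$

*Upper bound.* Fix $\delta>0$. A minimizer of $\mathcal R(\Theta)+\delta\|\Theta\|$ has norm at most $\Delta/\delta$ and satisfies $\|\nabla\mathcal R\|\le\delta$. A finite $(\delta/L_{\mathcal R})$-net of the ball of radius $\Delta/\delta$ therefore contains a point with $\|\nabla\mathcal R\|\le2\delta$.

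At each net point, average independent copies of the estimator of Lemma 5. Let $\Xi$ be the largest deviation of these averages from their means. For large $K$ we have $\mathbb E\,\Xi^2\le\delta^2$, uniformly over instances.

Output the net point whose estimate has the smallest norm. Its gradient norm is at most $2\delta+2(B+\delta+\Xi)$, with $B$ as in Lemma 5. Letting $\delta\to0$ gives
$$\Phi_p(M,Z)\le4B^2\le21L^2\epsilon^2e^{-r/(6\sqrt\kappa)}.\qquad∎$$

**Remark 3.** CE-VFAL draws samples at random from a finite training set, and its bound does not depend on the size of that set. Our lower bounds also constrain such size-independent guarantees. Fill the training set with independent samples from our instances, and let its size tend to infinity with $K$ fixed. The probability of a repeated draw tends to zero. In Theorem 1, the empirical and population robust losses coincide. In Theorem 3, the empirical robust loss is convex and its derivative at $\psi_0$ converges.

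## 5 Conclusions

We have bounded the cost of a hard per-sample query cap in streaming, black-box VFAL under (A1)–(A4). When $r\ge2$ and $d\ge2r+2$, the optimal floor at each fixed model size is $L^2\epsilon^2\exp(-\Theta(1+r/\sqrt\kappa))$. For $d\ge2$, a fixed budget of at least $2d+2$ propagations removes the floor, and the optimal rate over all model sizes becomes $K^{-2/(d+2)}$ up to logarithms. For $d\ge3$, no fixed budget gives the usual $O(1/\sqrt K)$ guarantee without a floor.

These results place the change between the two regimes at a budget of order $d$. They do not give the optimal logarithmic factors or the constants in the exponent. The protocols show that the lower bounds are nearly tight, but their sample requirements grow rapidly with the dimension and we do not propose them for practice. The lower bounds do not cover protocols that deliberately revisit stored samples beyond the cap, or that limit only the average number of queries.
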